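# Exact Weighted Completion Time Scheduling on a Fixed Number of Unrelated Machines: Almost Linear Expected Time for a Class of Smoothed Instances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimizing the total weighted completion time of $n$ jobs on $m$ unrelated machines is $\mathcal{NP}$-hard for every $m\ge2$. Bülbül and Şen nevertheless observed that the effort of their exact Benders algorithm is governed by $m$ and hardly grows with $n$. We prove a guarantee of this kind for a branch-and-bound algorithm on the continuous-time version of their formulation. We assume that the processing times are independent with bounded densities on $[0,1]$, and that the weights are independent, polynomially bounded with high probability, and satisfy a doubling condition. Uniformly random data are a special case. For fixed $m$ and fixed distribution parameters, the algorithm finds a provably optimal schedule with an expected $O(\log n)$ convex relaxations and Benders cuts, in expected time $n^{1+o(1)}$. With equal weights, which violate the doubling condition, it can need $2^{n^{\Omega(1)}}$ relaxations.

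**Keywords:** unrelated parallel machines; weighted completion time; exact method; branch-and-bound; Benders cuts; smoothed analysis.

---

## 1. Introduction

This paper gives an exact algorithm for weighted completion time on unrelated machines whose scalability in the number of jobs can be proved. In the problem *Rm-TWCT*, or $Rm//\sum_j w_jC_j$, each of $n$ jobs runs without interruption on one of $m$ machines. Job $j$ has weight $w_j>0$ and takes time $p_{jk}>0$ on machine $k$. The aim is to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. Each machine is best sequenced in weighted shortest processing time (WSPT) order (Smith, 1956), so only the assignment of jobs to machines has to be found. This is $\mathcal{NP}$-hard for two machines (Bruno et al., 1974).

Bülbül and Şen (2016) set out to obtain an exact method that remains effective when $n/m$ is large. They proved that a preemptive transportation formulation is exact and solved it by Benders decomposition. Random instances with 1000 jobs and 8 machines took seconds, at a tolerance of 0.1%. Additional machines made the instances harder, while additional jobs often did not. Their experiments leave open whether this behavior persists for arbitrarily many jobs and at zero tolerance. We show that, with a suitable search strategy, it does.

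We use the following smoothed model, with parameters $\alpha,\phi\ge1$ and with $m,n\ge2$. Let $\Omega(\theta)$ be the total weight of the jobs of weight at most $\theta$.

**(A1)** The weights are independent, and the function $M(\theta)=1+\mathbb E\,\Omega(\theta)/\theta$ satisfies $M(2\theta)\le2^\alpha M(\theta)$ for all $\theta>0$.

**(A2)** Given the weights, the $p_{jk}$ are independent, and each has a density on $[0,1]$ bounded by $\phi$.

Assumption (A2) is the bounded density model of Beier and Vöcking (2006), which generalizes the smoothed analysis of Spielman and Teng (2004). An adversary may, for example, confine each $p_{jk}$ to its own interval of length $1/\phi$. The doubling condition (A1) says that the number of jobs does not collapse when the weight scale is halved. A change of variables shows that it holds if every weight has a density $h$ with $h(2x)\le2^{\alpha-1}h(x)$. Hence, for *arbitrary* numbers $\bar w_j>0$, it holds

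- with $\alpha=1$ if $w_j$ is uniform on $(0,\bar w_j]$;
- with $\alpha=1/\sigma$ if $w_j=\bar w_je^{\sigma\xi_j}$, where $0<\sigma\le1$ and the $\xi_j$ are standard Laplace variables.

It also allows deterministic weights such as $w_j=j$. It fails, for any fixed $\alpha$ and large $n$, when all weights are equal.

Our main result is Theorem 3.1. Under (A1) and (A2), the expected number of relaxations solved is at most
$$K=\exp\big((m\phi)^{O(\alpha^2)}\big)$$
times the expected number of intervals $(2^t,2^{t+1}]$ that contain a weight. For weights that are polynomially bounded with high probability, this gives $O(K\log n)$ relaxations and expected time $Kn^{1+o(1)}$. The number of machines does not enter the exponent of $n$. The result applies in particular when all data are uniform on $(0,1]$, the continuous analogue of the test instances of Bülbül and Şen. Running times count arithmetic operations and comparisons on real numbers.

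The proof compares two counts. A highly fractional relaxation can be rounded to exponentially many near-optimal schedules. A smoothed instance, however, has only subexponentially many at each weight scale, with a bound that does not depend on $n$. The comparison controls the integrality gap and the search tree together.

We close the introduction with the related work. Earlier exact methods for *Rm-TWCT* use combinatorial branch-and-bound (Azizoglu and Kirca, 1999), column generation (Chen and Powell, 1999), or convex quadratic programming (Plateau and Rios-Solis, 2010). Their performance was assessed experimentally. Knop and Koutecký (2018) give a fixed-parameter algorithm for integer data, with the largest weight and processing time among the parameters. The recent exact algorithms of Bringmann et al. (2026) and Dhar et al. (2026) for this objective concern identical machines. For approximate solutions, there is a polynomial-time scheme for fixed $m$ (Afrati et al., 1999), while the problem is APX-hard for variable $m$ (Hoogeveen et al., 2001). The convex relaxation that we use, and its independent rounding, are due to Skutella (2001) and Sethuraman and Squillante (1999). Probabilistic analyses for identical machines establish asymptotic optimality of heuristics and bounds (Marchetti Spaccamela et al., 1992; Chan et al., 1998), but do not produce exact optima.

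The closest results concern random binary linear programs. Dyer and Frieze (1989) bounded their integrality gaps. Dey et al. (2020) and Borst et al. (2020) bounded the best-bound search tree by counting integer points of small reduced cost. Their bounds are polynomial, with an exponent that grows with the number of constraints. We follow them in charging nodes to integer solutions. Our objective is nonlinear, however, and each machine orders the jobs differently, so their theorems do not apply. Neither does the reduction of Beier and Vöcking (2006), which needs a pseudo-polynomial algorithm. We know of no earlier polynomial bound on the expected time to solve *Rm-TWCT* with continuous uniform data, even for $m=2$.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 examines the doubling condition and the dependence on $m$. Section 5 concludes.

## 2. A Branch-and-Bound Algorithm for *Rm-TWCT*

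Throughout, $p_{jk}\le1$. Put $\rho_{jk}=p_{jk}/w_j$. The WSPT order on machine $k$ is that of non-decreasing $\rho_{jk}$, with ties broken by index. We identify an assignment $x$ with its 0/1 matrix, a vertex of
$$Y=\Big\{y\ge0:\ \sum_ky_{jk}=1\text{ for all }j\Big\}.$$

In the continuous-time version of the formulation of Bülbül and Şen, job $j$ receives $p_{jk}y_{jk}$ units of processing on machine $k$. Processing at time $\tau$ is charged at the rate $(w_j/p_{jk})(\tau+p_{jk}/2)$. An exchange argument shows that the WSPT order is cheapest, and its cost is
$$f(y)=\frac12\sum_k\sum_{i,j}q_{ijk}\,y_{ik}y_{jk}+\frac12\sum_{k,j}w_jp_{jk}y_{jk},\qquad q_{ijk}=\min\{w_ip_{jk},w_jp_{ik}\}.\tag{1}$$
This is Skutella's objective. For an assignment $x$, the value $f(x)$ is its total weighted completion time, and we denote the least such value by $\mathrm{OPT}$. The function $f$ is convex because
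$$\sum_{i,j}q_{ijk}\,y_{ik}y_{jk}=\int_0^\infty\Big(\sum_{j:\,\rho_{jk}>r}w_jy_{jk}\Big)^2dr.\tag{2}$$
The Benders cut generated at $y$ is therefore the gradient inequality
$$f(z)\ \ge\ \ell_y(z):=f(y)+\nabla f(y)\cdot(z-y).$$
Its *reduced costs* are $\pi_{jk}=\partial_{jk}f(y)-\min_l\partial_{jl}f(y)$.

To describe the algorithm, relabel the jobs so that $w_1\ge\dots\ge w_n$, keeping the input order among equal weights. A *node* $v$ of depth $d$ is an assignment of the jobs $1,\dots,d$. Let $Y_v$ be the corresponding face of $Y$, and let $V(v)=\min_{Y_v}f$. To *solve the relaxation* at $v$ means to find $y\in Y_v$ such that
$$y_{jk}>0\ \Longrightarrow\ \pi_{jk}\le w_n/n\qquad\text{for all }j>d\text{ and all }k.\tag{3}$$
Any exact minimizer qualifies. By (2), the relaxation is a network flow problem with convex quadratic costs. This gives the next lemma, proved in Appendix A.

**Lemma 2.1** *A relaxation can be solved in time $O((nm)^4\log(nm))$. If all weights lie in $[n^{-C},n^C]$ for a constant $C$, it can be solved by a randomized algorithm in expected time $(nm)^{1+o(1)}$.*

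The algorithm keeps a queue of nodes, each marked solved or unsolved. The *key* $\kappa(v)$ of a node is the minimum of one cut over $Y_v$. Initially the queue holds the unsolved root, with key $-\infty$. The algorithm repeatedly removes a node $v$ of least key and proceeds as follows.

- If $v$ is unsolved, it solves the relaxation to obtain $y$, and reinserts $v$ as solved with the key given by $\ell_y$.
- If $v$ is solved and has depth $n$, it returns $v$.
- Otherwise it *dives* from $v$, using the solution $y$ and the cut $\ell_y$ of $v$.

At a node $u$ of depth $j-1$, the dive creates the $m$ children of $u$. The child that puts job $j$ on machine $k$ gets the key $\kappa(u)+\pi_{jk}$. If $y_{jk}=1$ for some $k$, the dive continues at that child, and otherwise it ends. All other children enter the queue as unsolved. If the dive continues to a node of depth $n$, that node enters the queue as solved. Pseudo-code is given in Appendix C.

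### 2.1 Correctness and Work

For $t\in\mathbb Z$, *class $t$* consists of the jobs with $2^t<w_j\le2^{t+1}$, and $n_t$ denotes its size. Consider the nodes $v$ whose last fixed job is in class $t$ and for which
$$V(v)\le\mathrm{OPT}+6\cdot2^t.$$
Let $R_t$ be the largest size of a set of such nodes in which no node is an ancestor of another. This number depends only on the instance, and it is zero if $n_t=0$.

**Proposition 2.1** *The algorithm returns an optimal assignment. The number $S$ of relaxations that it solves satisfies $S\le2\sum_tR_t$. Apart from the relaxations and the initial sorting, it takes time $O(nmS)$.*

*Proof.* Every assignment extends exactly one node of the queue, and keys are lower bounds. So every removed node has key at most $\mathrm{OPT}$. The key of a solved node of depth $n$ is its cost, which proves optimality.

Let $\mathcal T$ consist of the root and all created nodes whose key at creation is at most $\mathrm{OPT}+w_n$. It contains every removed node. By (3), it also contains every child created in a dive for a pair $(j,k)$ with $y_{jk}>0$. Hence it contains the parent of every created node, and it is a tree.

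A non-root node whose relaxation is solved was created with $y_{jk}<1$. It therefore has a sibling with $y_{jl}>0$, and both are in $\mathcal T$. A tree with $L$ leaves has at most $2(L-1)$ nodes with a sibling, so $S\le2L$.

Now let $v\in\mathcal T$ be created from $u$ by putting $j$ on $k$, and let $y\in Y_u$ be the solution used in that dive. By (3),
$$\kappa(u)=f(y)-\sum_{i\ge j}\sum_ly_{il}\pi_{il}\ \ge\ f(y)-w_n.$$
Replacing row $j$ of $y$ by the $k$th unit vector increases $f$ by at most $\pi_{jk}+w_j$, by (1). Thus
$$V(v)\le\kappa(u)+\pi_{jk}+w_n+w_j\le\mathrm{OPT}+3w_j.$$
Grouping the leaves by the class of their last fixed job gives $L\le\sum_tR_t$.

Each relaxation accounts for one gradient, computed by prefix sums in time $O(nm)$, at most $nm+1$ insertions, and two removals. There is at most one further removal at the end. In a Fibonacci heap, an insertion takes constant time and a removal takes amortized time $O(n\log m)$. □

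## 3. The Expected Number of Relaxations

Very light jobs can be reassigned at almost no cost, so near-optimal schedules must be counted one weight scale at a time. Let $H_t=\{j:w_j>2^t\}$. Define $N_t(\Delta)$ as the number of distinct restrictions to $H_t$ of assignments $x$ with
$$f(x)\le\mathrm{OPT}+\Delta2^t.$$
Our first lemma holds for every instance.

**Lemma 3.1** *For every $t$,*
$$R_t\le2N_t(20)+2\sum_{g\ge1}\sum_{i\ge0}\exp\Big(-\frac{g2^i}{(i+1)^2}\Big)N_{t-i}(28g2^i).$$

*Proof.* Take a set of nodes attaining $R_t$. Let $v$ be one of them, and let $y$ minimize $f$ on $Y_v$. Put $\gamma_j=1-\max_ky_{jk}$, which vanishes on all classes above $t$. Let $\Gamma_i$ be the sum of $\gamma_j$ over class $t-i$, and set
$$\Gamma=\max_{i\ge0}\ (i+1)^22^{-i}\Gamma_i,\qquad g=\lfloor\Gamma\rfloor.$$

Form a random assignment $X$ by sending each job $j$ independently to machine $k$ with probability $y_{jk}$. Since $1-\sum_ky_{jk}^2\le2\gamma_j$,
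$$\mathbb Ef(X)-f(y)=\frac12\sum_{j,k}w_jp_{jk}y_{jk}(1-y_{jk})\le\sum_jw_j\gamma_j\le2^{t+1}\sum_{i\ge0}\frac{\Gamma}{(i+1)^2}\le4\Gamma2^t.\tag{4}$$
The non-negative variable $f(X)-\mathrm{OPT}$ thus has mean at most $(4g+10)2^t$. By Markov's inequality, it is at most $(8g+20)2^t$ with probability at least $1/2$.

If $g=0$, then some restriction counted by $N_t(20)$ extends $v$. If $g\ge1$, choose $i$ attaining $\Gamma$. The restriction of $X$ to $H_{t-i}$ takes any given value with probability at most
$$\prod_{j\in H_{t-i}}(1-\gamma_j)\le e^{-\Gamma_i}\le\exp\big(-g2^i/(i+1)^2\big).$$
So at least $\frac12\exp(g2^i/(i+1)^2)$ of the restrictions counted by $N_{t-i}(28g2^i)$ extend $v$.

Two distinct nodes in our set disagree on a job of $H_t$, so no restriction extends both. Summing over the pairs $(g,i)$ proves the claim. □

We next bound the number of near-optimal assignments. Let $T_j(x)$ be the total weight of job $j$ and of the jobs that follow it on its machine. Then $f(x)=\sum_jp_{j,x_j}T_j(x)$, where $x_j$ is the machine of $j$. Thus $T_j(x)$ measures how strongly the cost reacts to the noise in the processing time of $j$.

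The following lemma combines the threshold argument of isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006) with Pajor's (1985) counting form of the Sauer–Shelah lemma. We use the notion of shattering of Natarajan (1989). A bound of the same square-root shape appears in Borst et al. (2020) for random knapsacks.

**Lemma 3.2** *Fix the weights, and let the $p_{jk}$ be independent with densities at most $\psi$. Fix $G\ge0$, a set $J$ of jobs, and numbers $\tau_j>0$ for $j\in J$. Let $\mathcal F$ be the set of restrictions to $J$ of assignments $x$ with $f(x)\le\mathrm{OPT}+G$ and $T_j(x)\ge\tau_j$ for all $j\in J$. Then*
$$\mathbb E|\mathcal F|\le\exp\Big(4m\sqrt{\psi G\textstyle\sum_{j\in J}1/\tau_j}\Big).$$

*Proof.* A *cube* consists of a set $I\subseteq J$ and two machines $k_j<l_j$ for each $j\in I$. A family *shatters* the cube if each of the $2^{|I|}$ choices between these machines is realized by a member of the family.

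Every family $\mathcal F$ shatters at least $|\mathcal F|$ cubes. This is clear for $J=\emptyset$. Otherwise, split $\mathcal F$ according to the machine of one job $j$, delete that job, and apply induction to the parts. A cube shattered by $h\ge1$ parts yields $1+\binom h2\ge h$ cubes shattered by $\mathcal F$: the cube itself, and one extension to $j$ for each pair of these parts.

Fix a cube with $|I|=s$, and condition on all processing times except $u=(p_{jk_j})_{j\in I}$. Suppose that the cube is shattered at two values $u$ and $u'$. At $u$, some assignment within $G$ of the optimum uses $l_j$ for all $j\in I$. Its cost is the same at $u'$, so
$$\mathrm{OPT}(u')\le\mathrm{OPT}(u)+G.$$
At $u'$, some assignment satisfying the conditions of the lemma uses $k_j$ when $u'_j>u_j$, and $l_j$ for the other $j\in I$. Evaluating it at $u$, with its sequences unchanged, gives
$$\mathrm{OPT}(u)\le\mathrm{OPT}(u')+G-\sum_{j\in I}\tau_j(u'_j-u_j)^+.$$
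The last sum is therefore at most $2G$. By symmetry, $\sum_{j\in I}\tau_j|u'_j-u_j|\le4G$.

The values at which the cube is shattered thus lie in a weighted $\ell_1$ ball of volume $(8G)^s/(s!\prod_{j\in I}\tau_j)$. Summing over all cubes, with $z=8\binom m2\psi G\sum_{j\in J}1/\tau_j$, we obtain
$$\mathbb E|\mathcal F|\le\sum_{s\ge0}\frac{z^s}{(s!)^2}\le e^{2\sqrt z}.\qquad\square$$

The trivial bound $T_j\ge w_j$ leaves a power of $n$ in the exponent. To remove it, we show that a near-optimal schedule places a substantial weight behind the heavy jobs on *every* machine.

**Lemma 3.3** *Let $0<\delta,\varepsilon\le1$ and $\theta>0$, and put $a=\varepsilon\theta$ and $b=\delta a/2$. Call a job a marker if its weight is at most $b$ and all its processing times are at least $\delta$. Suppose that the markers have total weight at least $mU$, where*
$$U\ge32a\qquad\text{and}\qquad U\ge16\varepsilon\,\Omega(a).$$
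*Then every assignment $x$ with $f(x)<\mathrm{OPT}+\delta U^2/(1024a)$ has $T_j(x)\ge\delta U/16$ for all jobs with $w_j\ge\theta$.*

*Proof.* Define
$$\Phi_k(r)=\sum_{i:\,x_i=k}w_i\min\{\rho_{ik},r\}.$$
Moving a set $Q$ of jobs from a machine $k$ to another machine $l$ changes the cost by
$$\sum_{j\in Q}w_j\big(\Phi_l(\rho_{jl})-\Phi_k(\rho_{jk})\big)+\sum_{j\in Q}w_jp_{jl}+\sum_{i,j\in Q,\ i<j}(q_{ijk}+q_{ijl}).\tag{5}$$
The last two sums together are at most $|Q|\,w(Q)$, where $w(Q)$ is the weight of $Q$.

The *tail* of machine $l$ consists of its jobs with $\rho_{il}>1/\theta$. These follow all of its jobs of weight at least $\theta$. Suppose that some machine $l$ has a tail of weight $W<\delta U/16$. It suffices to lower the cost by at least $\delta U^2/(1024a)$.

Some machine $k$ carries markers of weight at least $U$. Every marker has ratio at least $2/a>1/\theta$ on every machine, so $k\ne l$. Put $\lambda=\Phi_k(1/a)$, and let $P$ be the total processing time on $l$ outside its tail. Then $\Phi_l(r)\le P+rW$ for all $r$.

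*Case 1: $P\le\lambda+U/(4a)$.* List the markers on $k$ in WSPT order, and let $Q$ be the shortest initial segment of weight at least $\delta U/64$. Since $b\le\delta U/64$, we have $w(Q)\le\delta U/32$. Also, $|Q|\ge\delta U/(64b)=U/(32a)$.

Each $j\in Q$ is followed by weight at least $U/2$ and has $\rho_{jk}\ge2/a$. Therefore
$$\Phi_k(\rho_{jk})\ge\lambda+\Big(\rho_{jk}-\frac1a\Big)\frac U2\ge\lambda+\frac{\rho_{jk}U}4\ge P+\frac{\rho_{jk}U}8.$$
It follows that
$$w_j\big(\Phi_l(\rho_{jl})-\Phi_k(\rho_{jk})\big)\le p_{jl}W-p_{jk}U/8\le-\delta U/16.$$
By (5), moving $Q$ to $l$ saves at least $|Q|\delta U/32\ge\delta U^2/(1024a)$.

*Case 2: $P>\lambda+U/(4a)$.* A job $i$ on $l$ outside the tail has $p_{il}\le w_i/\theta$. Those of weight at most $a$ thus contribute at most $\Omega(a)/\theta\le U/(16a)$ to $P$. So the jobs on $l$ that are heavier than $a$ have total processing time greater than $\lambda+3U/(16a)$.

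Put $h=\lceil U/(32a)\rceil\le U/(16a)$. There are more than $h$ of these heavier jobs. Let $Q$ consist of the last $h$. For $j\in Q$,
$$\Phi_l(\rho_{jl})\ge C_j\ge\lambda+\frac{3U}{16a}-h,\qquad\Phi_k(\rho_{jk})\le\Phi_k(1/a)=\lambda.$$
By (5), with the two machines interchanged, moving $Q$ to $k$ saves at least
$$w(Q)\Big(\frac{3U}{16a}-2h\Big)\ge ha\cdot\frac U{16a}\ge\frac{U^2}{512a}.\qquad\square$$

We must identify markers while leaving enough randomness for Lemma 3.2. Generate each $p_{jk}$ by applying its conditional quantile function to a uniform variable on $[0,1]$. These uniform variables are independent of each other and of the weights. *Flag* an entry if its uniform variable is at most $1/(2m)$, and let $\mathcal G$ denote the weights together with the flags. We use three facts.

- Given $\mathcal G$, the $p_{jk}$ are independent with densities at most $2m\phi$.
- An unflagged entry is at least $1/(2m\phi)$.
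- A job has no flagged entry with probability at least $1/2$.

**Lemma 3.4** *Assume (A1) and (A2). There is a number $c\in(0,1]$ with $1/c\le(m\phi)^{O(\alpha^2)}$, and a labeling of the classes as good or bad that is determined by $\mathcal G$, with the following properties.*

*(i) If class $t$ is good and $f(x)<\mathrm{OPT}+cn_t^22^t$, then $T_j(x)\ge cn_t2^t$ for every job $j$ of class $t$.*

*(ii) For all $t$ and all $z\ge0$, we have $\Pr[\text{class }t\text{ is bad and }n_t\ge z]\le3e^{-cz}$.*

*Proof.* Let $\delta$ be the largest power of two not exceeding $1/(2m\phi)$. Let $\varepsilon$ be the largest power of two not exceeding $\delta(\delta/2)^\alpha/(512m)$. Put
$$\Lambda=\Big(\frac4{\varepsilon\delta}\Big)^\alpha,\qquad c_0=\frac{\delta\varepsilon}{64m\Lambda},\qquad c=\frac{\delta c_0^2}{1024}.$$
For $\theta=2^t$, define $a$ and $b$ as in Lemma 3.3. Let $mU$ be the total weight of the jobs that have weight at most $b$ and no flagged entry. Call class $t$ good if
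$$U\ge\max\{32a,\ 16\varepsilon\Omega(a),\ c_0n_t\theta\}.\tag{6}$$
Lemma 3.3 gives (i).

For (ii), put $\mu=M(b)$. Each of $mU/b$, $\Omega(a)/a$ and $n_t$ is a sum of independent variables in $[0,1]$. The first has mean at least $(\mu-1)/2$. By (A1), the second has mean at most $M(a)\le(2/\delta)^\alpha\mu$, and the third has mean at most $2M(2\theta)\le2\Lambda\mu$.

Suppose that $\mu\ge512m/\delta$. By Chernoff bounds, with probability at least $1-3e^{-\mu/32}$,
$$U\ge\frac{\delta a\mu}{16m},\qquad\Omega(a)\le2a(2/\delta)^\alpha\mu,\qquad n_t\le4\Lambda\mu.$$
These three inequalities imply (6), by the choice of $\varepsilon$ and $c_0$.

Claim (ii) is trivial for $z\le1/c$, so let $z>1/c\ge2048m\Lambda/\delta$. If $z\ge4\Lambda\mu$, then $\Pr[n_t\ge z]\le e^{-z/6}$. Otherwise $\mu>z/(4\Lambda)\ge512m/\delta$, and the class is bad with probability at most $3e^{-z/(128\Lambda)}$. Both bounds are at most $3e^{-cz}$. □

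We can now count near-optimal schedules independently of $n$.

**Proposition 3.1** *Under (A1) and (A2), there is a number $1\le B\le(m\phi)^{O(\alpha^2)}$ such that*
$$\mathbb EN_t(\Delta)\le\exp(B\Delta^{3/4})\qquad\text{for all }t\text{ and all }\Delta\ge1.$$

*Proof.* Condition on $\mathcal G$, and consider the assignments within $G=\Delta2^t$ of the optimum. Divide the non-empty classes $s=t+i$, $i\ge0$, into four groups.

1. *Good classes with $cn_s^22^i>\Delta$.* By Lemma 3.4(i), their jobs satisfy $T_j\ge\tau_j:=cn_s2^s$. They contribute at most $(2/c)2^{-t}$ to $\sum1/\tau_j$.

2. *The other good classes.* Here $n_s\le2^{-i/2}\sqrt{\Delta/c}$, so there are at most $4\sqrt{\Delta/c}$ jobs in total. We enumerate their assignments.

3. *Bad classes with $n_s\le2^{i/2}$.* Their jobs satisfy $T_j\ge\tau_j:=2^s$. They contribute at most $4\cdot2^{-t}$ to $\sum1/\tau_j$.

4. *The other bad classes.* Let these contain $\nu$ jobs. For each machine, we enumerate the set of its last $\lceil\sqrt\nu\rceil$ jobs from this group, or of all of them if it has fewer. There are at most $(\nu+1)^{m\lceil\sqrt\nu\rceil}$ possibilities. For each possibility, the remaining jobs of the group satisfy $T_j\ge\tau_j:=\sqrt\nu\,2^t$. They contribute at most $\sqrt\nu\,2^{-t}$ to $\sum1/\tau_j$.

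For each enumerated choice, apply Lemma 3.2 to the jobs of $H_t$ that the choice does not fix. This gives
$$\mathbb E[N_t(\Delta)\mid\mathcal G]\le(\nu+1)^{m\lceil\sqrt\nu\rceil}\,m^{4\sqrt{\Delta/c}}\exp\Big(4m\sqrt{2m\phi\Delta\,(2/c+4+\sqrt\nu)}\Big).\tag{7}$$

Let $Z$ be the largest class size in group 4, with $Z=0$ if the group is empty. Every class in the group has $i<2\log_2Z$. Hence $\nu=O(Z^{4/3})$, and Lemma 3.4(ii) gives
$$\Pr[Z=z]\le3(1+2\log_2z)e^{-cz}\qquad(z\ge1).$$
In particular, $\mathbb Ee^{cZ/2}=O(c^{-2})$.

The logarithm of the right-hand side of (7) is at most
$$B_0\big(\Delta^{1/2}+Z^{3/4}+\Delta^{1/2}Z^{1/3}\big)\le cZ/2+B_1\Delta^{3/4}.$$
The second step is Young's inequality, and $B_0$ and $B_1$ are polynomial in $m$, $\phi$ and $1/c$. Taking expectations completes the proof. □

Let $D$ be the number of non-empty classes.

**Theorem 3.1** *Assume (A1) and (A2). The algorithm always returns an optimal schedule, and there is a number $K=\exp((m\phi)^{O(\alpha^2)})$, independent of $n$, with the following properties.*

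*(a) $\mathbb ES\le K\,\mathbb ED$. The expected running time is $O(Kn^5\log n)$.*

*(b) If each weight lies in $[n^{-C},n^C]$ with probability at least $1-n^{-5}$, for a constant $C$, then $\mathbb ES=O(K\log n)$ and the expected running time is at most $Kn^{1+o(1)}$.*

*Proof.* In Lemma 3.1, put $u=g2^i$. Then $i+1\le\log_2(2u)$, and each $u$ arises from at most $\log_2(2u)$ pairs $(g,i)$. Writing $\bar N(\Delta)=\sup_s\mathbb EN_s(\Delta)$, we get
$$\mathbb ER_t\le2\bar N(20)+2\sum_{u\ge1}\log_2(2u)\exp\Big(-\frac u{\log_2^2(2u)}\Big)\bar N(28u).\tag{8}$$
Insert Proposition 3.1. Once $u$ exceeds a suitable constant multiple of $B^5$, we have $B(28u)^{3/4}\le u/(2\log_2^2(2u))$, and these terms sum to $O(1)$. The earlier terms sum to at most $\exp(O(B^5))$. Thus $\mathbb ER_t\le K_0$, where $K_0=\exp((m\phi)^{O(\alpha^2)})$.

Conditioning on one weight $w_j$ changes $M$ by at most 1, and hence by a factor of at most 2. The conditional model therefore satisfies (A1) with $\alpha+2$, and it satisfies (A2). After enlarging $K_0$, we also have $\mathbb E[R_t\mid w_j]\le K_0$. Since $R_t\le n_tR_t$, it follows that
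$$\mathbb ER_t\le K_0\min\{1,\mathbb En_t\}\le2K_0\Pr[n_t\ge1].$$
The last step uses the independence of the weights. Proposition 2.1 now gives $\mathbb ES\le4K_0\mathbb ED$. Together with $D\le n$ and Lemma 2.1, this proves (a).

Under the hypothesis of (b), $\mathbb ED\le2C\log_2n+3$. Use the faster method of Lemma 2.1 if all weights lie in $[n^{-C},n^C]$, and the slower one otherwise. Part (a), applied conditionally on $w_j$, gives $\mathbb E[S\mid w_j]\le Kn$ after enlarging $K$. The expected number of slow solves is thus at most $n\cdot n^{-5}\cdot Kn$. They take expected time $O(Kn\log n)$, with powers of $m$ absorbed into $K$. □

**Corollary 3.1** *Let all weights and processing times be independent and uniform on $(0,1]$. Then Rm-TWCT is solved exactly in expected time $2^{m^{O(1)}}n^{1+o(1)}$. The cuts generated, whose expected number is at most $2^{m^{O(1)}}\log n$, define a Benders master problem with optimal value $\mathrm{OPT}$. Moreover, $\mathbb E[\mathrm{OPT}-\min_Yf]\le2^{m^{O(1)}}$.*

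*Proof.* Theorem 3.1(b) applies with $\alpha=\phi=1$ and $C=5$. At termination, every assignment extends a node of key at least $\mathrm{OPT}$, and that key is the minimum of one generated cut over the node. Hence $\min_x\max_y\ell_y(x)=\mathrm{OPT}$, where $x$ ranges over all assignments and $y$ over the computed solutions.

For the last claim, apply the proof of Lemma 3.1 to the root with $t=-1$. By (4), the gap is at most $2\Gamma$. For $g\ge1$, the indicator of $\lfloor\Gamma\rfloor=g$ is at most
$$2\sum_{i\ge0}\exp\big(-g2^i/(i+1)^2\big)N_{t-i}(28g2^i).$$
So $\mathbb E\lfloor\Gamma\rfloor$ is bounded by the series in (8) with an extra factor $u$, and the same estimate applies. □

For these data and fixed $m$, the optimal value is of order $n^2$, while the expected root gap stays bounded. This is consistent with the experience of Bülbül and Şen that larger instances can reach a fixed relative tolerance sooner.

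## 4. The Role of the Assumptions

Without the doubling condition, the algorithm is still subexponential.

**Proposition 4.1** *For arbitrary fixed weights, (A2) implies*
$$\mathbb ES\le\exp\big(O(m^2\phi\sqrt n\,\log^2(m\phi n))\big).$$

*Proof.* Treat all of $H_t$ as group 4 in the proof of Proposition 3.1, without conditioning on flags. This gives
$$\bar N(\Delta)\le(n+1)^{m\lceil\sqrt n\rceil}e^{\beta\sqrt\Delta},\qquad\beta=4m\sqrt\phi\,n^{1/4}.$$
In (8), we have $\beta\sqrt{28u}\le u/(2\log_2^2(2u))$ once $u$ exceeds a constant multiple of $\beta^2\log^4\beta$. For smaller $u$, we have $\beta\sqrt{28u}=O(\beta^2\log^2\beta)$. Summing the resulting bound over at most $n$ classes proves the claim. □

This bound cannot be made polynomial. When there are no lighter jobs, many jobs at the end of the schedule can be almost interchangeable. Appendix B turns this observation into a proof.

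**Proposition 4.2** *There are distributions with $m=2$ and unit weights, satisfying (A2) with $\phi=20$, on which $S\ge2^{\Omega(n^{1/10})}$ with probability tending to one.*

Finally, a polynomial dependence on $m$ is unlikely for any algorithm. The reduction is of the kind used by Hoogeveen et al. (2001) and Azar et al. (2004).

**Proposition 4.3** *There are constants $\alpha$ and $\phi$ with the following property. An exact algorithm with expected time polynomial in both $n$ and $m$ under (A1) and (A2) would solve an $\mathcal{NP}$-hard problem in expected polynomial time, in the same model of computation.*

*Proof.* Petrank (1994) shows that the following problem is $\mathcal{NP}$-hard for some constants $A$ and $\varepsilon_0>0$. The input is a three-dimensional matching instance with $3h$ elements and $m$ triples, where $h\le m\le Ah$. One must decide whether it has a perfect matching or no matching with more than $(1-\varepsilon_0)h$ triples.

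Use one machine per triple. Each element becomes a job of weight 1, which takes time 1 on the triples containing it and time 2 elsewhere. Add $m-h$ dummy jobs with weight 3 and time 3 on every machine. If machine $k$ receives weight $L_k$, the cost is at least
$$F_0+\tfrac12\sum_k(L_k-3)^2+\#\{\text{element jobs taking time }2\},$$
where $F_0=9m/2+\frac12\sum_jw_j^2\le9m$. A perfect matching gives cost $F_0$. In the other case, at least $h$ machines have no dummy job, and at most $(1-\varepsilon_0)h$ of them carry exactly their own triple. The cost is then at least $F_0+\varepsilon_0h/2$.

Add independent uniform noise from $[0,\zeta]$ to each processing time. Add also $\lceil\zeta h\rceil$ jobs whose data are uniform on $(0,1]$. Neither change lowers the optimum. If there is a perfect matching, placing the new jobs last on distinct machines gives cost at most $(1+\zeta)F_0+7\lceil\zeta h\rceil$. For a small constant $\zeta$ and large $h$, the two cases therefore remain separated for every realization.

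After all times are divided by 4, (A2) holds with $\phi=4/\zeta$. For $\theta<1/2$, we have $M(2\theta)\le2M(\theta)$. For $\theta\ge1/2$, we have $\mathbb E\Omega(\theta)\ge\zeta h/8$, while the total weight is $O(h)$. So (A1) holds with a constant $\alpha$. □

## 5. Conclusions and Future Research

For a fixed number of machines, and under the hypotheses of Theorem 3.1(b), *Rm-TWCT* is solved exactly in almost linear expected time. Logarithmically many Benders cuts suffice in expectation. This gives a rigorous counterpart to the scalability found by Bülbül and Şen.

Our result does not analyze their implementation itself. We prescribe the branching order, generate cuts at fractional points, and assume continuous processing times. The constant $K$ is also far too large to predict practical running times.

Two questions remain. The first is whether the dependence on $m$ can be reduced to $2^{O(m)}$ for uniform data. The second is whether some other algorithm has polynomial expected time under (A2) for arbitrary weights. Proposition 4.2 rules out only the algorithm studied here.

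## References

Afrati, F., Bampis, E., Chekuri, C., Karger, D., Kenyon, C., Khanna, S., Milis, I., Queyranne, M., Skutella, M., Stein, C., and Sviridenko, M. (1999). Approximation schemes for minimizing average weighted completion time with release dates. *Proc. FOCS*, 32–43.

Azar, Y., Epstein, L., Richter, Y., and Woeginger, G. J. (2004). All-norm approximation algorithms. *J Algorithms*, 52(2):120–133.

Azizoglu, M. and Kirca, O. (1999). Scheduling jobs on unrelated parallel machines to minimize regular total cost functions. *IIE Trans*, 31(2):153–159.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J Comput*, 35(4):855–881.

Borst, S., Dadush, D., Huiberts, S., and Tiwari, S. (2020). On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.

Bringmann, K., Hermelin, D., Koana, T., and Shabtay, D. (2026). Lawler-Moore speedups via additive combinatorics. arXiv:2604.13642.

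Bruno, J., Coffman Jr, E. G., and Sethi, R. (1974). Scheduling independent tasks to reduce mean finishing time. *Commun ACM*, 17(7):382–387.

Bülbül, K. and Şen, H. (2016). An exact extended formulation for the unrelated parallel machine total weighted completion time problem. Manuscript, Sabancı University.

Chan, L. M. A., Muriel, A., and Simchi-Levi, D. (1998). Parallel machine scheduling, linear programming, and parameter list scheduling heuristics. *Oper Res*, 46(5):729–741.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671.

Chen, Z.-L. and Powell, W. B. (1999). Solving parallel machine scheduling problems by column generation. *INFORMS J Comput*, 11(1):78–94.

Dey, S. S., Dubey, Y., and Molinaro, M. (2020). Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

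Dhar, A., Dürr, A., Ghazy, A., Greilhuber, J., and Węgrzycki, K. (2026). Faster exponential algorithms for multi-machine scheduling problems. arXiv:2608.12224.

Dyer, M. E. and Frieze, A. M. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Math Oper Res*, 14(1):162–176.

Hoogeveen, H., Schuurman, P., and Woeginger, G. J. (2001). Non-approximability results for scheduling problems with minsum criteria. *INFORMS J Comput*, 13(2):157–168.

Knop, D. and Koutecký, M. (2018). Scheduling meets n-fold integer programming. *J Sched*, 21:493–503.

Marchetti Spaccamela, A., Rhee, W. S., Stougie, L., and van de Geer, S. (1992). Probabilistic analysis of the minimum weighted flowtime scheduling problem. *Oper Res Lett*, 11:67–71.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113.

Natarajan, B. K. (1989). On learning sets and functions. *Mach Learn*, 4:67–97.

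Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris.

Petrank, E. (1994). The hardness of approximation: gap location. *Comput Complexity*, 4:133–157.

Plateau, M.-C. and Rios-Solis, Y. A. (2010). Optimal solutions for unrelated parallel machines scheduling problems using convex quadratic reformulations. *Eur J Oper Res*, 201(3):729–736.

Sethuraman, J. and Squillante, M. S. (1999). Optimal scheduling of multiclass parallel machines. *Proc. SODA*, 963–964.

Skutella, M. (2001). Convex quadratic and semidefinite programming relaxations in scheduling. *J ACM*, 48(2):206–242.

Smith, W. E. (1956). Various optimizers for single-stage production. *Nav Res Log*, 3:59–66.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J ACM*, 51(3):385–463.

Végh, L. A. (2016). A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J Comput*, 45(5):1729–1761.

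## Appendix A. Proof of Lemma 2.1

For each machine $k$, form a directed path through vertices $(j,k)$ in order of non-increasing $\rho_{jk}$, ending at a common sink. A flow $z$ on the arc leaving $(j,k)$ costs $\frac12(\rho_{jk}-\rho')z^2$, where $\rho'$ is the next ratio on the path, or zero at the sink. Job $j$ is a source of $w_j$ units. It has an arc of unit cost $p_{jk}/2$ to $(j,k)$ for each machine $k$ allowed at the node $v$. By (1) and (2), the flow that sends $w_jy_{jk}$ along these arcs costs $f(y)$. The network has $A=O(nm)$ arcs.

Végh (2016) solves minimum-cost flow problems with separable convex quadratic costs exactly in time $O(A^4\log A)$. This proves the first claim.

For the second claim, we use the convex flow algorithm of Chen et al. (2022, Theorem 10.13), specialized to linear and quadratic arc costs. For polynomially bounded data, it finds a flow within any prescribed inverse polynomial additive error in time $A^{1+o(1)}$, with high probability. Put $\eta=w_n/n$ and $\zeta=\eta^4/(576n^2w_1^3)$, and compute $y\in Y_v$ with $f(y)\le V(v)+\zeta$.

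Let $G=\sum_{j>d}\sum_ky_{jk}\pi_{jk}$. Move from $y$ a fraction $s$ of the way toward a vertex of $Y_v$ that minimizes $\ell_y$. Since $0\le q_{ijk}\le w_1$, this lowers $f$ by at least $sG-2n^2w_1s^2$. Taking $s=\sqrt{\zeta/w_1}/n$ gives
$$G\le3n\sqrt{\zeta w_1}=\eta^2/(8w_1).$$

For each job $j>d$, move the mass on entries with $\pi_{jk}>\eta/2$ to an entry of reduced cost zero. The total mass moved is at most $2G/\eta$. Each partial derivative changes by at most $2w_1G/\eta$, so each reduced cost changes by at most $\eta/2$. The new point satisfies (3). This condition can be checked in time $O(nm)$, and we repeat the computation if it fails. □

## Appendix B. Proof of Proposition 4.2

Let $\varepsilon=n^{-1/5}$, and call the jobs $1,\dots,n-1$ *ordinary*. Each of their processing times is independently *large* with probability $\varepsilon$, and is then uniform on $[(1-\varepsilon)/10,1/10]$. Otherwise it is uniform on $[0,1/20]$. The times of job $n$ are uniform on $[9/10,1]$.

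Let $s$ be the number of ordinary jobs with two large entries. Let $A_k(r)$ count the jobs whose smaller entry is on machine $k$ and lies in $(r,1/20]$. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability tending to one,
$$s\ge n^{3/5}/2\qquad\text{and}\qquad|A_1(r)-A_2(r)|\le n^{0.55}\quad\text{for all }r.$$
Assume these bounds, and let $n$ be large. Fix an optimal assignment, with machine loads $L_k$ and functions $\Phi_k$ as in Lemma 3.3. By (5), for a job $j$ on machine $k$ and the other machine $l$,
$$\Phi_k(p_{jk})\le\Phi_l(p_{jl})+p_{jl}.\tag{9}$$
In particular, $|L_1-L_2|\le1$.

Let $e_k$ count the jobs on machine $k$ that take longer than $1/20$ there. We claim that $e_1,e_2\ge s/4$. Suppose that $e_2<s/4$, so that $e_1>3s/4$. The function $\Psi=\Phi_2-\Phi_1$ has $\Psi(0)=0$ and
$$\Psi(1/20)\ge e_1/25-e_2/20-2>1.$$
Let $r_0$ be the largest point of $[0,1/20]$ with $\Psi(r_0)\le1$. By (9), each job on machine 2 with $p_{j2}\in(r_0,1/20]$ has $p_{j1}>p_{j2}$. On $(r_0,1/20)$, the right derivatives therefore satisfy
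$$\Phi_2'\le e_2+A_2,\qquad\Phi_1'+\Phi_2'\ge s+A_1+A_2.$$
Thus $\Psi'\le2e_2-s+A_2-A_1<0$ there, which contradicts $\Psi(r_0)<\Psi(1/20)$. The argument for $e_1$ is symmetric.

Put $h=\lfloor n^{1/10}/3\rfloor$. The last $h$ ordinary jobs on each machine use large entries. Their other entries are large too. Otherwise the left side of (9) would be at least $L_l-h-2$, and the right side at most $L_l-s/100+1$.

Redistributing these $2h$ jobs among their positions gives $\binom{2h}h$ distinct assignments. Each costs at most
$$\mathrm{OPT}+2h(h+1)\varepsilon/10<\mathrm{OPT}+1/20,$$
and its loads differ from the original ones by $o(1)$.

Say that job $n$ is on machine 1, and let $P_k$ be the load of the ordinary jobs on machine $k$ in the optimal assignment. Applying (9) to the last job on machine 2 gives $P_2\le P_1+1/5$. In any of our assignments, shifting one third of job $n$ to machine 2 changes $f$ by
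$$\frac13\Big(P_2-P_1+\frac{p_{n2}}2-\frac{3p_{n1}}2\Big)+\frac{p_{n1}+p_{n2}}{18}+o(1)<-\frac1{10}.$$
So at least $2^h$ nodes of depth $n-1$ have $V(v)<\mathrm{OPT}$. All of them must be created before termination. Each relaxation leads to at most $2n$ new nodes, and hence $S\ge2^h/(2n)$. □

## Appendix C. Pseudo-Code

**Algorithm 1:** Best-bound search with branching by weight.

```
Relabel the jobs by non-increasing weight; compute each WSPT order.
Insert the root, unsolved, with key −∞.
loop
    Remove a node v of least key.
    if v is unsolved then
        Find y in Y_v satisfying (3); store y and its reduced costs π with v.
        Insert v, solved, with key min{ ℓ_y(z) : z in Y_v }.
    else if depth(v) = n then
        return v, with each machine sequenced in WSPT order.
    else
        u ← v; retrieve y and π from v.
        for j = depth(v)+1, ..., n do
            Create the children u_1, ..., u_m of u, with κ(u_k) = κ(u) + π_jk.
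            Insert every u_k with y_jk < 1, unsolved.
            if y_jk < 1 for all k then break.
            u ← the child u_k with y_jk = 1.
            if j = n then insert u, solved.
```
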